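# A SHARP STEPSIZE EXPONENT FOR GAIVORONSKI'S SUBMEASURE METHOD IN POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaivoronski's stochastic method approximates a D-optimal submeasure by a level set of an estimated gradient. We study it for polynomial regression with $n\to\infty$ parameters, a Lipschitz population density in the angular variable, and draws uniform in that variable. The stepsizes are small, constant or slowly decreasing, and faster for the level than for the matrix. The method is observed after a burn-in.

Under these conditions, $n^{1+\varepsilon}$ iterations suffice to make the estimated matrix and level asymptotically optimal. Nevertheless, for all horizons up to $n^2/\log n$, the level set has a nonvanishing error on a positive fraction of the iterations. The exponent 2 is sharp: under a nondegeneracy condition, suitable stepsizes recover the optimal set in measure in $n^{2+\varepsilon}$ iterations.

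## CONTENTS

1. INTRODUCTION
2. THE GRADIENT AT THE OPTIMAL SOLUTION
3. BOUNDS FOR THE STOCHASTIC METHOD
4. POWER STEPSIZES

## 1. INTRODUCTION

A stochastic method for maximizing a concave function of a measure $H$ under the constraints $H^l\le H\le H^u$, $H(Y)=b$ was proposed by Gaivoronski [1]. Its main application is D-optimal sampling from a population [2], and it was tested on quadratic regression. We consider this test problem for arbitrary degree.

Let $\nu$ be the uniform probability measure on $Y=[0,\pi]$. Integrals without a differential are taken with respect to $\nu$. Put

$$h(y)=(1,\sqrt2\cos y,\dots,\sqrt2\cos (n-1)y)^T,\qquad M[u]=\int hh^Tu .$$

The problem is to find a density $u$ such that

$$\det M[u]=\max,\qquad 0\le u\le W,\qquad \int u=b. \tag{1}$$

Throughout the paper $b\in(0,1)$ and $W$ are fixed, $W$ is Lipschitz, $\int W=1$, and $W(y)/\sin y$ is bounded away from zero. In the variable $x=\cos y$ this is polynomial regression of degree $n-1$. The example of [1] corresponds to $W=\frac\pi2\sin y$, $b=\frac12$, $n=3$.

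Let $M^*$ be the optimal matrix and $K^*=h^T(M^*)^{-1}h$ the gradient of $\log\det M[u]$ at the solution. For $n\ge2$ it is a nonconstant trigonometric polynomial. By the first-order condition and Theorem 1 of [1], the solution is $u^*=W\,1\{K^*>c^*\}$ for some $c^*>0$.

The method (65)–(66) of [1] takes the following form, with $\omega_s$ independent and uniform on $Y$:

$$K_s=h^TM_s^{-1}h,\qquad u_s=W\,1\{K_s>c_s\},$$

$$M_{s+1}=(1-\alpha_s)M_s+\alpha_su_s(\omega_s)h(\omega_s)h(\omega_s)^T,\qquad c_{s+1}=c_s+\rho_s(u_s(\omega_s)-b). \tag{2}$$

Its output is $u_s$. The experiment in [1] evaluates this output by its constraint violation and its objective value. We combine these two errors, and also measure the distance to the solution:

$$\operatorname{eff}M=\Big(\frac{\det M}{\det M^*}\Big)^{1/n},\quad \operatorname{err}u=\Big|\int u-b\Big|+(1-\operatorname{eff}M[u])_+,\quad \operatorname{dist}u=\int|u-u^*| .$$

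The convergence theorems of [1], and those for the related sequential methods of Pronzato [3] and Pronzato and Wang [4], concern a fixed problem. It is noted in [4] that the gradient may be constant on a set of positive measure, but this does not happen in (1). The optimal sets for fixed degree are described in [5], and designs of large degree without the bound $u\le W$ are studied in [6]. For estimating a fixed information matrix, order $n\log n$ suitably weighted draws are enough [7]. We know of no earlier bound on how the cost of finding the level set by such a recursion grows with $n$.

We show that, for the stepsizes specified in Theorem 2 and after burn-in, the set costs a factor $n^{1-o(1)}$ more iterations than the matrix. Section 2 identifies the cause: at unselected points the optimal gradient is very close to the level $c^*$. Section 3 proves the lower bound and an upper bound with the same exponent. Section 4 gives the exact iteration exponent for a family of stepsizes allowed in [1].

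## 2. THE GRADIENT AT THE OPTIMAL SOLUTION

Write $w=\max W\ge1$, $L=\log^2n$ and $\phi(x)=x-1-\log x$. The matrix norm $\|\cdot\|$ is the Frobenius norm. Positive constants $C,\gamma$ do not depend on $n$ and may change from line to line. The number $n$ is always sufficiently large.

For $t\ge b$ put $v_t=\min(W,t)$, so that $(b/w)W\le v_t\le W$. Define $\lambda\in[b,w)$ by $\int v_\lambda=b$, and put $v=v_\lambda$.

**THEOREM 1.** The solution of (1) has the following properties.

1) $|c^*-n/\lambda|\le C\sqrt{nL}$, $\;M^*\succeq M[W]/(CL)$, and $\int(c^*-K^*)_+W\le CL$.

2) If $\nu\{W=\lambda\}=0$, then $\nu\{|K^*-c^*|\le n^{-\varepsilon}\}\to0$ for every $\varepsilon>0$.

Thus the level has order $n$, but lowering it by much more than $\log^2n$ selects almost the whole population. Under the condition of part 2, uniform errors of size $n^{-\varepsilon}$ in the gradient and level change the set only by vanishing measure.

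We need two auxiliary results. They use classical Christoffel function estimates (compare [6, 8]), and proofs are included for the error terms. Put

$$G_t(y,z)=h(y)^TM[v_t]^{-1}h(z),\qquad G_t(y)=G_t(y,y),\qquad G=G_\lambda .$$

The kernel $P(y,z)=h(y)^Th(z)$ equals $\frac12[D(y-z)+D(y+z)]$, where $D(x)=\sin((n-\frac12)x)/\sin(x/2)$. Hence

$$|P(y,z)|\le\min\Big(2n,\frac{\pi}{|y-z|}\Big),\qquad \int P(y,\cdot)^2=P(y,y)=n+O(1/\sin y). \tag{3}$$

**LEMMA 1.** The following estimates are uniform in $t\ge b$.

1) $G_t\le C\min(n/W,n^2)$.

2) $G_tv_t\ge n-C\log n/\sin y$ and $\int|G_tv_t-n|\le CL$.

3) For a closed interval $Y'\subset(0,\pi)$ and $d>0$,
$$\int_{y\in Y'}\int_{|z-y|\ge d}G_t(y,z)^2W(z)\le C_{Y'}(L+1/d).$$

4) $\int(G_t-n/t)(u-v_t)\le CL$ whenever $0\le u\le W$.

**PROOF.** According to its values at the endpoints, $W$ is comparable to $(1-\cos y)^{p+1/2}(1+\cos y)^{q+1/2}$ for some $p,q\in\{-\frac12,0\}$. The orthonormal Jacobi polynomials with parameters $p,q\ge-\frac12$ satisfy
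$$(1-x)^{p+1/2}(1+x)^{q+1/2}p_k(x)^2\le C_{p,q}$$
on $[-1,1]$, uniformly in $k$ [9]. Since $h^TM^{-1}h$ decreases with $M$, this gives $G_t\le Cn/W$. Comparison with the Legendre weight gives $G_t\le C\sum_{k<n}(2k+1)=Cn^2$.

By (3) and the Lipschitz property, $\int P(y,\cdot)^2v_t\le v_t(y)P(y,y)+C\log n$. The reproducing property of $G_t$ therefore gives

$$0\le\int\Big[G_t(y,\cdot)-\frac{P(y,\cdot)}{v_t(y)}\Big]^2v_t\le G_t(y)-\frac{P(y,y)}{v_t(y)}+\frac{C\log n}{v_t(y)^2}. \tag{4}$$

Consequently $(n-G_tv_t)_+\le\min(n,C\log n/\sin y)$, whose integral is at most $CL$. Since $\int G_tv_t=n$, part 2 follows.

The integral of the right side of (4) over $Y'$ is now at most $C_{Y'}L$. Together with (3), this proves part 3. Part 4 follows from part 2, because $|u-v_t|\le Cv_t$ and $(n/v_t-n/t)(u-v_t)\le0$ pointwise. ∎

**LEMMA 2.** We have $\operatorname{eff}M[v]\ge1-CL/n$. If $0\le u\le W$ and $X=M[v]^{-1/2}M[u]M[v]^{-1/2}$, then

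$$\|X-I\|^2\le C(n\operatorname{err}u+L),\qquad \|M[u-v]\|^2\le C\big(n\min(\operatorname{err}u,\operatorname{dist}u)+L\big).$$

**PROOF.** The eigenvalues $x_j$ of $X$ lie in $[0,w/b]$, where $(x-1)^2\le C\phi(x)$. By part 4 of Lemma 1,

$$\sum_j\phi(x_j)=\int G(u-v)-\log\det X\le CL+\frac n\lambda\Big(\int u-b\Big)-\log\det X .$$

Taking $u=u^*$ proves the efficiency bound. If $\operatorname{err}u\le\frac12$, then $-\log\det X\le-n\log\operatorname{eff}M[u]\le2n\operatorname{err}u$, which bounds $\|X-I\|$. For $\operatorname{err}u>\frac12$ that bound is trivial.

Finally, $\|M[u-v]\|\le w\|X-I\|$. Also $\|M[u-u^*]\|^2\le2wn\operatorname{dist}u$, since this matrix has operator norm at most $w$ and trace norm at most $2n\operatorname{dist}u$. The triangle inequality through $u^*$ completes the proof. ∎

**PROOF OF THEOREM 1.**

1\. Put $t=n/c^*$. Since $c^*b\le\int K^*u^*=n$, we have $t\ge b$. Let $x_j\le w/b$ be the eigenvalues of $M[v_t]^{-1}M^*$. By part 4 of Lemma 1,

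$$\int|K^*-c^*|\,|u^*-v_t|+\sum_j\Big(x_j+\frac1{x_j}-2\Big)=\int(G_t-c^*)(u^*-v_t)\le CL. \tag{5}$$

This gives the last two assertions of part 1, and also $\|M[u^*-v_t]\|^2\le CL$. Taking the trace and using (3), we get $|b-\int v_t|\le C\sqrt{L/n}$. The nondecreasing function $t\mapsto\int v_t$ has slope bounded away from zero near $\lambda$. Hence $|t-\lambda|\le C\sqrt{L/n}$, and part 1 is proved.

2\. We show that on every closed interval $Y'\subset(0,\pi)$ where $W\ne\lambda$,

$$\int_{Y'}|K^*-n/v_t|\le C_{Y'}L^2. \tag{6}$$

If $W>\lambda$ on $Y'$, then $n/v_t=c^*$ and $|u^*-v_t|$ is bounded away from zero there. So (6) follows from (5).

Let $W<\lambda$ on $Y'$. By part 2 of Lemma 1, $K^*\ge G_w>c^*$ on a fixed neighborhood of $Y'$, so $u^*=W$ on that neighborhood. A matrix with $0\preceq N\preceq(1-1/(CL))I$ satisfies $(I-N)^{-1}-I\preceq CL\,N$. Applying this to $N=M[W]^{-1/2}M[W-u^*]M[W]^{-1/2}$ gives

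$$0\le K^*(y)-G_w(y)\le CL\int G_w(y,\cdot)^2(W-u^*).$$

Now (6) follows from parts 2 and 3 of Lemma 1.

3\. Regard $K^*$ as an even function on the circle with normalized measure. Fix an integer $R$ and put

$$d=\frac{\pi}{R(2n-2)},\qquad Q_j(y)=K^*(y+jd)-K^*(y),\qquad 1\le j\le R .$$

The function $n/v_t$ has Lipschitz constant $O(n)$ near $Y'$. By (6), applied to a slightly larger interval, the integrals of $|Q_j|$ over $Y'$ and $-Y'$ are $O(L^2)$. Finitely many such intervals cover all but an arbitrarily small part of the circle, and $|Q_j|\le CLn^2$ everywhere. By concavity of the logarithm, the mean of $\log^+|Q_j|$ is $o(\log n)$.

The coefficient of $e^{i(2n-2)y}$ in $K^*$ is $\frac12((M^*)^{-1})_{nn}\ge1/(2w)$. Thus the leading coefficient of $Q_j$ has modulus at least $1/(wR)$. By Jensen's formula, the mean of $\log|Q_j|$ is at least $-\log(wR)$. It follows that the mean of $\log^-|Q_j|$ is also $o(\log n)$, and so the measure of $\{|Q_j|\le2n^{-\varepsilon}\}$ tends to zero.

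Consequently, the translates of $\{|K^*-c^*|\le n^{-\varepsilon}\}$ by $0,d,\dots,Rd$ have pairwise intersections of vanishing measure. This set therefore has measure at most $1/(R+1)+o(1)$. Since $R$ is arbitrary, part 2 follows. ∎

## 3. BOUNDS FOR THE STOCHASTIC METHOD

We begin with an informal account. Between nearby accepted draws, $K_s(y)$ grows by about $n\alpha_s$ per iteration. An interval of length $1/n$ is visited about once in $n$ iterations, so $K_s(y)$ fluctuates by about $n^2\alpha_s$. The level moves in steps of order $\rho_s$. Theorem 1 suggests comparing these quantities with $n^{o(1)}$, although the gradient itself has order $n$.

A proof must exclude two ways in which feedback might help. The process could sustain a large regular oscillation of $K_s$ which dominates the noise, or the level could follow the fluctuations.

**THEOREM 2.** Let $n\to\infty$. The deterministic stepsizes, the initial point and the integer $S$ may depend on $n$. Assume, for fixed $\eta>0$ and $a\in[0,1)$:

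1. $\eta M[W]\preceq M_0\preceq\eta^{-1}I$ and $|c_0|\le n/\eta$.
2. $0<\alpha_s\le\frac12$ and $n\alpha_s\le\rho_s$. The sequences $\rho_s$ and $\alpha_s/\rho_s$ are nonincreasing, and $(s+1)^a\alpha_s$ is nondecreasing.
3. $S\alpha_S/\log n\to\infty$, and $\sigma:=n^2\alpha_S+\rho_S=o(n)$.

Let $\tau$ be uniform on $\{S,\dots,2S-1\}$ and independent of the process (2). Then:

1) In probability, $\operatorname{eff}M_\tau\to1$, $\;c_\tau/c^*\to1$ and $\operatorname{err}\min(W,n/c_\tau)\to0$.

2) If $\sigma\ge\log^2n$, and in particular if $S\le n^2/\log n$, then for all large $n$
$$\mathsf P\{\operatorname{err}u_\tau\ge\gamma_0\ \text{ and }\ \operatorname{dist}u_\tau\ge\gamma_0\}\ge\gamma_0,$$
where $\gamma_0>0$ depends only on $W,b,a,\eta$.

3) If $\nu\{W=\lambda\}=0$, and $\sigma\le n^{-\varepsilon}$ and $S\alpha_S\ge n^\varepsilon$ for a fixed $\varepsilon>0$, then $\mathsf E\operatorname{dist}u_\tau\to0$.

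Assumption 2 permits constant stepsizes and powers with exponent below one. Since $c^*$ has order $n$, the inequality $n\alpha_s\le\rho_s$ says that the level is updated at least as fast as the matrix on a relative scale. Monotonicity of $\alpha_s/\rho_s$ is condition 6(i) in Theorem 3 of [1]. The first half of assumption 3 is the burn-in.

Part 1 shows that the obstacle lies in the form of the output. The same run already determines an asymptotically optimal fractional density while its level set is still inaccurate.

Three lemmas precede the proof. Our Lyapunov function is suggested by the duality between conditional gradient and mirror descent methods [10].

Let the reference pair $(\bar u,\bar c)$ be either $(v,n/\lambda)$ or $(u^*,c^*)$. Put

$$\tilde h=M[\bar u]^{-1/2}h,\qquad \bar K=|\tilde h|^2,\qquad X_s=M[\bar u]^{-1/2}M_sM[\bar u]^{-1/2}.$$

By Lemma 1 and Theorem 1, $W\bar K\le\Lambda$, where $\Lambda=Cn$ for the first pair and $\Lambda=CLn$ for the second. Let $x_j$ be the eigenvalues of $X_s$. Denote by $\hat c$ the projection of $c$ onto $[0,4n/b]$, and define

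$$U_s=\sum_j\phi(x_j),\qquad \Phi(c)=\int_{\bar c}^c(\hat x-\bar c)\,dx,\qquad V_s=U_s+\frac{\alpha_s}{\rho_s}\Phi(c_s)\ge0 .$$

The matrix $M_s$ can be nearly singular. To allow for this we use

$$g(t)=n\big(1-(1+t)^{-1/n}\big),\qquad F(x)=\min(1/x,3).$$

The function $g$ is increasing and concave on $[0,\infty)$, and

$$\max\big\{t-t^2,\ \tfrac12\min(\log(1+t),n)\big\}\le g(t)\le\log(1+t).$$

Put $\beta=\alpha_s\Lambda$ and

$$\tilde K_s=\frac{g(\alpha_sWK_s)}{\alpha_sW}\le K_s,\qquad k_s(y,z)=\tilde h(y)^TF(X_s)\tilde h(z),\qquad k_s(y)=k_s(y,y),$$

$$A_s=\int|\tilde K_s-\hat c_s|\,|u_s-\bar u|,\qquad \Gamma_s=\int(\bar K-\bar c)(\bar u-u_s),$$

$$J_s=\int\tilde K_s\bar u+\operatorname{tr}X_s-2n+9\beta n .$$

Finally, let $Z_s=\min(A_s+J_s,n)$ if $c_s\le4n/b$, and $Z_s=n$ otherwise. Expectation conditional on $\omega_0,\dots,\omega_{s-1}$ is denoted by $\mathsf E_s$.

**LEMMA 3.** Put $t_s=\alpha_su_s(\omega_s)K_s(\omega_s)$ and

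$$\xi_s=\alpha_s\big[(u_s\bar K)(\omega_s)-\operatorname{tr}X_s+n+(\hat c_s-\bar c)(u_s(\omega_s)-b)\big]+\alpha_s^2n+\alpha_s\rho_sw^2 .$$

Then

$$V_{s+1}-V_s\le\xi_s-\log(1+t_s),\qquad V_{s+1}-V_s\le C\alpha_s\Lambda. \tag{7}$$

If $\beta\le1$, then $\tilde K_s\ge k_s-9\beta\bar K$, $\;J_s\ge\frac16\min(U_s,n)$, and

$$\mathsf E_s[\xi_s-g(t_s)]\le-\alpha_s(Z_s+\Gamma_s)+C\alpha_s(\alpha_sn\Lambda+\rho_s). \tag{8}$$

**PROOF.**

1\. We have $\det X_{s+1}\ge(1-\alpha_s)^n(1+t_s)\det X_s$ and $-\log(1-\alpha_s)\le\alpha_s+\alpha_s^2$. Moreover, $\Phi'$ is 1-Lipschitz and $\alpha_s/\rho_s$ does not increase. This gives the first inequality of (7). For the second, use $|\Phi'|\le4n/b$ and $u_s\bar K\le\Lambda$.

2\. Let $e_j(y)$ be the coordinates of $\tilde h(y)$ in an eigenbasis of $X_s$. These functions are orthonormal with weight $\bar u$, and $K_s=\sum e_j^2/x_j$, $\bar K=\sum e_j^2$. Concavity of $g$, used twice, gives

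$$g(\alpha_sWK_s)\ge\sum_j\frac{e_j^2}{\bar K}\,g\Big(\frac{\alpha_sW\bar K}{x_j}\Big)\ge\alpha_sW\sum_je_j^2f(x_j),\qquad f(x)=\frac{g(\beta/x)}\beta .$$

Since $f\ge g(\beta F)/\beta\ge F-9\beta$, the bound on $\tilde K_s$ follows. Integration also gives

$$J_s\ge\sum_j\big[f(x_j)+9\beta+x_j-2\big].$$

For $x\ge\frac13$ the summand is at least $1/x+x-2\ge\phi(x)$. For $x<\frac13$ we have $f+9\beta\ge3$, so the summand is at least
$$\tfrac13f(x)\ge\tfrac13g(1/x)\ge\tfrac16\min(\phi(x),n).$$
This proves the bound on $J_s$.

3\. As $u_s$ takes only the values $0$ and $W$, we have $\mathsf E_sg(t_s)=\alpha_s\int\tilde K_su_s$. Using $\int\bar K\bar u=n$ and $\int\bar u=b$, we obtain

$$\mathsf E_s[\xi_s-g(t_s)]=-\alpha_s(D_s+\Gamma_s)+\alpha_s^2n+\alpha_s\rho_sw^2,$$

where

$$D_s=\int(\tilde K_s-\hat c_s)(u_s-\bar u)+J_s-9\beta n=\int(\tilde K_s-\hat c_s)u_s+\hat c_sb+\operatorname{tr}X_s-2n .$$

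On $\{K_s>c_s\}$ we have $K_s\ge\hat c_s$, and therefore $\tilde K_s\ge\hat c_s-C\alpha_sn^2$. If $c_s\le4n/b$, then $\tilde K_s\le\hat c_s$ on the complementary set. The first expression for $D_s$ is then at least $A_s+J_s-C\alpha_sn\Lambda$. If $c_s>4n/b$, the second expression is at least $2n-C\alpha_sn^2$. This proves (8). ∎

Until part 5 of the proof of Theorem 2, the reference pair is $(v,n/\lambda)$. Thus $\bar K=G$, and $\Gamma_s\ge-CL$ by Lemma 1. Fix a closed interval $Y_0\subset(0,\pi)$ and $\varepsilon_0>0$ such that $W\ge\lambda+\varepsilon_0$ on $Y_0$. Put $\bar\sigma_s=n^2\alpha_s+\rho_s+L$.

**LEMMA 4.** Let $\bar\sigma_s/n$ be sufficiently small. If $Z_s<n$, then

$$\int_{Y_0}|k_s-\hat c_s|\le C(Z_s+\bar\sigma_s),\qquad \iint(k_s-G)^2(y,z)\,v(y)v(z)\le4Z_s, \tag{9}$$

$$(\hat c_s-n/\lambda)^2\le Cn(Z_s+\bar\sigma_s). \tag{10}$$

For any value of $Z_s$, we have $\min(V_s,n)\le C(Z_s+\bar\sigma_s)$.

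**PROOF.** We may assume $Z_s<n$, so that $c_s\le4n/b$ and $Z_s=A_s+J_s$. In the identity

$$J_s=\int(\tilde K_s-k_s+9\beta G)v+\sum_j\big(F(x_j)+x_j-2\big)$$

the integrand and all summands are nonnegative. Hence $\int|\tilde K_s-k_s|v\le J_s+9\beta n$. On $Y_0$ we have $v=\lambda$ and $|u_s-v|\ge\min(\lambda,\varepsilon_0)$. This proves the first bound in (9).

The double integral in (9) equals $\sum(F(x_j)-1)^2$. The second bound thus follows from $(F(x)-1)^2\le4(F(x)+x-2)$.

Further, $\int|k_s-G|v\le\sum|F(x_j)-1|\le2\sqrt{nZ_s}$ and $\int_{Y_0}|G-n/\lambda|\le CL$. With (9), these estimates give (10).

If $c_s\ge0$, the last assertion follows from (10), from $\alpha_s/\rho_s\le1/n$ and from $\min(U_s,n)\le6J_s$. If $c_s<0$, then (10) gives $Z_s+\bar\sigma_s\ge\gamma n$, which is sufficient. ∎

The next lemma excludes a large sustained oscillation of the gradient.

**LEMMA 5.** Under assumptions 1–3 of Theorem 2,

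$$\sup_{s\ge S}\mathsf EV_s\le C(\sigma+L),\qquad \mathsf EZ_\tau\le C(\sigma+L).$$

**PROOF.**

1\. We use an exponential transformation, as in [11]. Put $\mathcal V_s=n(e^{V_s/n}-1)\ge V_s$, and suppose that $\bar\sigma_s/n$ is small. By (7),

$$e^{V_{s+1}/n}\le e^{V_s/n}e^{\xi_s/n}\big(1-g(t_s)/n\big).$$

Both $\mathsf E_s\xi_s$ and $|\xi_s-\mathsf E_s\xi_s|$ are at most $C\alpha_sn$. Therefore, by (8),

$$\mathsf E_s\Big[e^{\xi_s/n}\Big(1-\frac{g(t_s)}n\Big)\Big]\le\exp\Big\{\frac{\mathsf E_s\xi_s-(1-C\alpha_s)\mathsf E_sg(t_s)}n+C\alpha_s^2\Big\}\le\exp\Big\{\frac{\alpha_s}n\Big(C\bar\sigma_s-\frac{Z_s}2\Big)\Big\}.$$

The last exponent is $O(\alpha_s)$, so

$$\mathsf E_s\mathcal V_{s+1}\le\mathcal V_s+\alpha_se^{V_s/n}(C\bar\sigma_s-Z_s/2).$$

If $V_s\le n$, Lemma 4 gives $\mathcal V_s\le C(Z_s+\bar\sigma_s)$. If $V_s>n$, it gives $Z_s\ge\gamma n$, and then $C\bar\sigma_s\le Z_s/8$. In both cases

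$$\mathsf E_s\mathcal V_{s+1}\le(1-\gamma\alpha_s)\mathcal V_s-\tfrac14\alpha_sZ_s+C\alpha_s\bar\sigma_s. \tag{11}$$

2\. Assumption 1 and $\int G\le Cn\log n$ give $V_0\le Cn\log n$. Let $S_0=\lfloor\delta S\rfloor$, where $0<\delta\le\frac12$. By (7) and assumption 2,

$$V_{S_0}/n\le C\log n+C\delta^{1-a}S\alpha_S .$$

The sequence $(s+1)^a\rho_s$ is also nondecreasing. Thus $\bar\sigma_s\le(2/\delta)(\sigma+L)=o(n)$ for $s\ge S_0$, and (11) applies. For $s\ge S$ it yields

$$\mathsf E\mathcal V_s\le n\exp\{C\log n+(C\delta^{1-a}-\gamma/2)S\alpha_S\}+C\delta^{-1}(\sigma+L).$$

Fix $\delta$ so small that $C\delta^{1-a}\le\gamma/4$. The first term tends to zero by assumption 3, which proves the first assertion. Summing (11) over $S\le s<2S$, where $\alpha_S/2\le\alpha_s\le\alpha_S$, proves the second. ∎

**PROOF OF THEOREM 2.** Write $\alpha=\alpha_S$ and $\rho=\rho_S$. For $S\le s\le3S$ we have $\alpha/3\le\alpha_s\le\alpha$ and $\rho/3\le\rho_s\le\rho$. Also $S/n\to\infty$. Hence shifting $\tau$ by $O(n)$ changes its law by $o(1)$ in total variation.

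1\. *The matrix and the level.* By Lemma 5, $U_\tau/n$ and $Z_\tau/n$ tend to zero in probability. Since $|x-1|\le C(\sqrt{\phi(x)}+\phi(x))$, so does
$$n^{-1}\log\det X_\tau=n^{-1}(\operatorname{tr}X_\tau-n-U_\tau).$$
Lemma 2 now gives $\operatorname{eff}M_\tau\to1$.

By (10), $c_\tau/n\to1/\lambda$, and Theorem 1 gives $c_\tau/c^*\to1$. The ratio of $\min(W,n/c_\tau)$ to $v$ tends to one uniformly, in probability. This proves assertion 1).

For assertion 2), assume $\sigma\ge L$. By assumption 3, this holds when $S\le n^2/\log n$. Given a constant $B\ge1$, call an index $s$ *calm* if $Z_s\le B\sigma$. By Lemma 5, $\tau$ is calm with probability at least $1-C/B$. At a calm index $s\ge S$, (10) gives $c_s=\hat c_s=(1+o(1))n/\lambda$.

2\. *The case $\rho\ge n^2\alpha$.* Choose $B$ so that $\tau$ is calm with probability at least $\frac12$. At a calm index,

$$\int(c_s-K_s)_+v\le A_s\le2B\rho .$$

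For a sufficiently large fixed integer $T$, the set $\{K_s>c_s-Tb\rho/3\}$ therefore has $W$-mass at least $(1+b)/2$.

Call an index $i$ *heavy* if $\int u_i\ge(1+b)/2$. At an index which is not heavy, the draw is rejected with conditional probability at least $q_0=(1-b)/(2w)$. If $T$ consecutive draws starting at a calm index $s$ are rejected, then $K_{s+T}\ge K_s$ and $c_{s+T}\le c_s-Tb\rho/3$. In that case $s+T$ is heavy.

Thus one of $s,\dots,s+T$ is heavy with conditional probability at least $q_0^T$. It follows that $\tau$ is heavy with probability at least $q_0^T/(2T+2)-o(1)$. At a heavy index both errors are at least $(1-b)/2$.

3\. *The case $\rho<n^2\alpha$: motion of the level.* For a fixed integer $T$, to be chosen later, put

$$m=Tn,\qquad\theta=m\alpha\to0,\qquad\kappa=\theta n\ge T\sigma/2 .$$

The constants $C$ in parts 3 and 4 do not depend on $B$, $T$ or the parameter $R$ introduced below. For $S\le s<2S$, let $\pi_s=\prod_{i=s}^{s+m-1}(1-\alpha_i)$. Then $1+\theta/3\le1/\pi_s\le1+2\theta$, and

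$$X_{s+m}=\pi_s(X_s+\Xi_s),\qquad 0\preceq\Xi_s\preceq2\alpha\sum_{i=s}^{s+m-1}(W\tilde h\tilde h^T)(\omega_i). \tag{12}$$

The summands are independent, have norm at most $Cn$, and have mean of norm at most $C\sqrt n$. Hence

$$\mathsf E\|\Xi_s\|^2\le C\alpha^2(mn^2+m^2n)\le C\theta^2n .$$

Let $\bar k_s\in[0,Cn]$ be the average of $k_s$ over $Y_0$. It equals $\operatorname{tr}(NF(X_s))$ for a fixed matrix with $0\preceq N\preceq CI$. The function $F$ is 9-Lipschitz, and hence is 9-Lipschitz on positive semidefinite matrices in the Frobenius norm. Also $|F(\pi_sx)-F(x)|\le6\theta$. These facts give the first of the following estimates, and telescoping gives the second:

$$\mathsf E(\bar k_{\tau+m}-\bar k_\tau)^2\le C\kappa^2,\qquad|\mathsf E(\bar k_{\tau+m}-\bar k_\tau)|\le\frac{Cnm}S=\frac{C\kappa}{S\alpha}=o(\kappa).$$

By Cantelli's inequality there is $p>0$, independent of $T$, such that for large $n$

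$$\mathsf P\{\bar k_{\tau+m}-\bar k_\tau\le\kappa/(12\lambda)\}\ge p .$$

Choose $B$ so that $\tau$ and $\tau+m$ are both calm with probability at least $1-p/4$. At calm indices, (9) gives $|\bar k_s-c_s|\le CB\kappa/T$. Consequently, for every sufficiently large fixed $T$,

$$\mathsf P\{\tau\text{ is calm and }c_{\tau+m}\le c_\tau+\kappa/(6\lambda)\}\ge3p/4. \tag{13}$$

4\. *The case $\rho<n^2\alpha$: intervals without draws.* Condition on $\tau=s$ and on a history for which $s$ is calm. For positive definite $A$ and any vector $e$, we have $\tilde h^TA^{-1}\tilde h\ge2\tilde h^Te-e^TAe$. Take $A=X_s+\Xi_s$ and $e=F(X_s)\tilde h(y)$. Since $xF(x)\le1$, (12) gives

$$K_{s+m}(y)\ge\frac{c_s-\zeta(y)}{\pi_s},\qquad \zeta(y)=|k_s(y)-c_s|+2\alpha\sum_{i=s}^{s+m-1}W(\omega_i)k_s(y,\omega_i)^2 .$$

In particular,

$$\zeta(y)\le\frac\kappa{12\lambda}\quad\Longrightarrow\quad K_{s+m}(y)\ge c_s+\Big(\frac14-o(1)\Big)\frac\kappa\lambda. \tag{14}$$

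Fix $R\ge2$. Divide $Y_0$ into intervals of $\nu$-measure $3R/n$, discarding the remainder. Let $\Omega$ be the union of the middle thirds of those intervals which contain none of $\omega_s,\dots,\omega_{s+m-1}$. Each interval is empty with probability $(1-3R/n)^m\to e^{-3RT}$, and these events are pairwise negatively correlated. Thus

$$\nu(\Omega)\to q:=\tfrac13e^{-3RT}\nu(Y_0)\quad\text{in probability}.$$

Part 3 of Lemma 1 and (9) give, for large $n$,

$$\int_{y\in Y_0}\int_{|z-y|\ge R/n}k_s(y,z)^2W(z)\le C(L+n/R+B\sigma)\le Cn/R .$$

Given that an interval is empty, the draws are uniform on its complement. They are then at distance at least $R/n$ from its middle third. Therefore

$$\mathsf E_s\int_\Omega\zeta\le Cq\Big(B\sigma+\frac{\alpha mn}R\Big)\le Cq\kappa\Big(\frac BT+\frac1R\Big).$$

By Markov's inequality, with conditional probability at least $1-p/4$ the premise of (14) holds on all of $\Omega$ except a set of measure at most $Cq(B/T+1/R)/p$.

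Combine this with (13). With probability at least $p/3$, we have $\nu(\Omega)=q+o(1)$, and $K_{\tau+m}>c_{\tau+m}$ on $\Omega$ outside such an exceptional set. At these points the function $\psi=u_{\tau+m}-v$ is at least $\varepsilon_0$. Everywhere, $|\psi|\le w$.

It remains to show that the information matrix detects this excess. By (3), each of the $n\nu(\Omega)/R$ intervals of $\Omega$ contributes at most $C\log R$ to $\int_\Omega\int_{Y\setminus\Omega}P^2$. Since $0\preceq M[1_\Omega]\preceq I$,

$$\begin{aligned}\frac{\|M[\psi]\|}{\sqrt n}&\ge\frac1n\operatorname{tr}\big(M[1_\Omega]M[\psi]\big)\ge\int_\Omega\psi(y)\frac{P(y,y)}n-\frac{2w}n\int_\Omega\int_{Y\setminus\Omega}P^2\\ &\ge q\Big[\varepsilon_0-\frac Cp\Big(\frac BT+\frac1R\Big)-\frac{C\log R}R-o(1)\Big].\end{aligned}$$

The numbers $p$ and $B$ are already fixed. Choose $T$ and $R$ so large that the bracket exceeds $\varepsilon_0/2$. By Lemma 2, both errors of $u_{\tau+m}$ then exceed a positive constant with probability at least $p/3$. Replacing $\tau+m$ by $\tau$ changes this probability by $o(1)$. Assertion 2) is proved.

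5\. *The upper bound.* Mark with an asterisk the quantities $U_s,\Phi,V_s,\Gamma_s$ formed with the reference pair $(u^*,c^*)$. Put $Q=M[v]^{-1/2}M^*M[v]^{-1/2}$. Lemma 2 and Theorem 1 give $\|Q-I\|^2\le CL$ and $Q\succeq I/(CL)$. Moreover, $\|X_S-I\|\le C(1+U_S)$ and $\phi(1/x)\le(x-1)^2/x$. Therefore

$$U_S^*=U_S+\operatorname{tr}\big((Q^{-1}-I)(X_S-I)\big)+\operatorname{tr}\phi(Q^{-1})\le CL^2(1+U_S).$$

The definition of $\Phi$ gives $|c-n/\lambda|\le C(\sqrt{\Phi(c)}+\Phi(c)/n)$. Hence, by Theorem 1,

$$\Phi^*(c)=\Phi(c)-\Phi(c^*)+(n/\lambda-c^*)(c-c^*)\le C(\Phi(c)+nL).$$

Lemma 5 now yields $\mathsf EV_S^*\le CL^3$. Sum (7) and (8) for the second reference pair over $S\le s<2S$, using $g(t)\le\log(1+t)$ and discarding the nonnegative term $Z_s$. We obtain

$$\mathsf E\int|K^*-c^*|\,|u_\tau-u^*|=\mathsf E\Gamma_\tau^*\le\frac{CL^3}{S\alpha}+CL\sigma\le CL^3n^{-\varepsilon}.$$

Thus

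$$\mathsf E\operatorname{dist}u_\tau\le w\,\nu\{|K^*-c^*|\le n^{-\varepsilon/2}\}+CL^3n^{-\varepsilon/2},$$

which tends to zero by part 2 of Theorem 1. ∎

## 4. POWER STEPSIZES

Consider the stepsizes

$$\alpha_s=\frac1n\Big(1+\frac sn\Big)^{-a},\qquad\rho_s=\Big(1+\frac sn\Big)^{-r},\qquad\frac12<r<a<1. \tag{15}$$

For each $n$ they satisfy the stepsize requirements of [1]: $\sum\alpha_s=\infty$, $\sum\rho_s^2<\infty$ and $\alpha_s/\rho_s\downarrow0$.

**THEOREM 3.** Let the initial point satisfy assumption 1 of Theorem 2, let $\nu\{W=\lambda\}=0$, and use the stepsizes (15). Take $S=\lceil n^e\rceil$ with fixed $e>1$, and let $\tau$ be as in Theorem 2. Then:

1) $\operatorname{eff}M_\tau\to1$ and $c_\tau/c^*\to1$ in probability.

2) If $e<1+1/a$, then $\mathsf E\operatorname{err}u_\tau$ and $\mathsf E\operatorname{dist}u_\tau$ have positive lower limits.

3) If $e>1+1/a$, then $\mathsf E\operatorname{dist}u_\tau\to0$.

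**PROOF.** The stepsizes satisfy assumption 2 of Theorem 2, and

$$S\alpha_S\asymp n^{(e-1)(1-a)},\qquad\sigma\asymp n^{1-a(e-1)}+n^{-r(e-1)} .$$

So assumption 3 holds as well, and each assertion follows from the corresponding part of Theorem 2. ∎

The uniform population of [1], for which $W=\frac\pi2\sin y$, satisfies $\nu\{W=\lambda\}=0$ for every $b$. Taking $a$ close to one recovers its optimal set in $n^{2+\varepsilon}$ iterations. By Theorem 2, no stepsizes satisfying assumptions 1–3 do so with $S\le n^2/\log n$.

**REMARK.** The lower bound concerns the recursion (2), with draws uniform in $y$; the experiment in [1] used draws uniform in $x=\cos y$. It does not cover harmonic steps such as those of [4], stopping during the burn-in, or steps so large that $\sigma$ is not $o(n)$. The constant $\gamma_0$ supplied by the proof is very small. The upper bound is proved for the distance to the optimal set, and we do not prove that $\operatorname{eff}M[u_\tau]\to1$ at the same horizon.
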